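# The Long-Run Outcomes of Evolution among All Rules for Playing Normal Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Populations of algorithms play a stream of randomly drawn normal form games and evolve by log-monotonic selection with constant intensity α. We determine the possible long-run behavior when every algorithm that always halts is present. In any rich environment, the possible limit sets of the empirical frequencies are exactly the nonempty closed connected subsets of an explicit convex set $H_\alpha$. Each point of $H_\alpha$ is the almost sure limit of day-to-day play from a dense set of initial populations. From a generic initial population, the empirical frequencies almost surely accumulate at all of $H_\alpha$. This set strictly contains the Hannan set, shrinks to it as $\alpha\to0$, and fills the space of all outcomes as $\alpha\to\infty$.

**Keywords** Rules, learning across games, exponential weights, Hannan set, dominated strategies. *JEL Classification* C72, C73, D83.

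## 1 Introduction

Germano (2004) proposes that evolution be studied on rules, that is, on algorithms that say how to play whichever game comes up. A new game is drawn every period, and each rule's population share is multiplied by an exponential of its payoff. For a fixed finite list of rules, he finds that dominated rules die out and that limits are Nash equilibria of the average game between rules. These conclusions depend on the list. He therefore names two challenges: to identify rules that are good across games, and to dispense with a list known in advance. He also asks whether empirical frequencies must approach the Hannan set.

We keep his dynamics, with constant selection intensity α, and admit every algorithm that always halts. One might expect unrestricted competition to force equilibrium play, or at least undominated play, in almost every game. We show that all it forces is one inequality per player, averaged over the environment. These inequalities define a set $H_\alpha$, and Theorem 1 shows that the restriction is exact. Empirical frequencies always approach $H_\alpha$. An arbitrarily small change in the initial population makes day-to-day play converge almost surely to any chosen point of $H_\alpha$. For a residual set of initial populations, the limit set is the whole of $H_\alpha$.

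Three consequences follow. With uniformly drawn 2×2 games, play can converge to cooperation in every prisoner's dilemma, although no game is repeated and no rule has a memory. Hannan consistency fails for generic populations at every $\alpha>0$. And stronger selection restricts behavior less: for large α, every outcome is close to an attainable one.

The proof uses the fine digits of the payoffs as a correlating device. Any fixed convention built on these digits is eventually exploited by a rule that reads them. We construct an unending succession of mutants, each fitter than its predecessor, that moves the convention to fresh digits before this happens. The gap between $H_\alpha$ and the Hannan set has a separate cause. A large family of deterministic rules can grow faster than its average payoff suggests, because selection amplifies its lucky members.

Several lines of work are related. Steiner and Stewart (2008) and Mengel (2012) analyze learning across games through similarity and categorization. Lensberg and Schenk-Hoppé (2021) and Condorelli and Furlan (2024) study large classes of programs and neural networks by simulation. The Hannan set used below is the set of contextual coarse correlated equilibria of Sessa, Bogunovic, Krause, and Kamgarpour (2020), who show that no-regret play approaches it.

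In a fixed game, every coarse correlated equilibrium is reached by no-regret algorithms designed for that purpose (Monnot and Piliouras (2017)). Exponential weights are more restrictive. They eliminate dominated strategies, also when there are finitely many contexts (Nisan and Zerah (2026)), and the survival results of Hofbauer and Sandholm (2011) concern other dynamics. Large constant step sizes are known to produce cycles and positive regret in congestion games (Palaiopanos, Panageas, and Piliouras (2017); Chotibut, Falniowski, Misiurewicz, and Piliouras (2020)). Here the dynamics and the environment are given, only the initial state varies, and the attainable set is found exactly for each α. We know of no earlier characterization of this kind.

Some ingredients are borrowed. The successive addition of very small weights and the category argument follow Freedman (1965). The outer bound is the usual potential argument for exponential weights (Cesa-Bianchi and Lugosi (2006)). The advantage of large families is the bet hedging of Cooper and Kaplan (1982), and it also underlies the inconsistency results of Grünwald and Langford (2007). Mutants that coordinate on an unused signal go back to Robson (1990). Cutting a change into slices small enough for a weak incentive to control is due to Abreu and Matsushima (1992).

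Section 2 sets out the model. Section 3 states and proves the results, and Section 4 concludes.

## 2 Framework and Preliminary Notions

There are $n\ge2$ players. Player $i$ has a finite strategy set $S_i$ that includes two strategies labelled 0 and 1, and $\Sigma_i$ is his set of mixed strategies. Put $S=\times_iS_i$, $\Sigma=\times_i\Sigma_i$ and $\kappa=\#S$. A game is a point $\gamma$ of $G=[0,1]^{\kappa n}$, which carries the maximum norm, and $\gamma^i$ is player $i$'s payoff function.

Games $\gamma_0,\gamma_1,\dots$ are drawn independently from a probability measure μ. We assume throughout that μ is **rich**: it has no atoms, and its support contains $[0,c]^{\kappa n}$ for some $c>0$. The uniform distribution is rich. So is its mixture, with any positive weight, with any other nonatomic distribution.

A **cell of depth $D$** is a product of intervals $[k2^{-D},(k+1)2^{-D})$, the last interval being closed. A **rule** for player $i$ is a map $r:G\to\Sigma_i$ that has rational values and is constant on the cells of some depth. By König's lemma, these are the maps computed by algorithms that query the binary digits of the payoffs and halt on every input.

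The set $R_i$ of rules is countable. The space of populations $\mathcal R=\times_i\Delta(R_i)$ is complete in the $\ell^1$ metric. A population is **interior** if every rule has positive weight.

**Definition 1** *Fix $\alpha>0$. The* **stochastic dynamics** *is*
$$\rho^i_{t+1}(r)\ \propto\ \rho^i_t(r)\exp\!\big(\alpha\,\gamma_t^i(r(\gamma_t),x_t^{-i}(\gamma_t))\big),\qquad x^i_t(\gamma)=\sum_{r\in R_i}\rho^i_t(r)\,r(\gamma).\tag{1}$$

An **outcome** is a probability measure on $G\times S$ with first marginal μ. We identify a mixed profile with its product measure on $S$. The **outcome at date $t$** and the **empirical frequencies** are
$$\pi_t(d\gamma,s)=\mu(d\gamma)\,x_t(\gamma)(s),\qquad p_T=\frac1T\sum_{t<T}\delta_{\gamma_t}\otimes x_t(\gamma_t).$$
Weak convergence is metrized by $d(q,q')=\sup_\psi|\int\psi\,dq-\int\psi\,dq'|$, where ψ ranges over the functions $G\times S\to[0,1]$ that are 1-Lipschitz in γ. The strong law for bounded martingale differences, applied to a countable dense set of test functions, gives
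$$d\Big(p_T,\frac1T\sum_{t<T}\pi_t\Big)\to0\quad\text{a.s.}\tag{2}$$

For a profile $\sigma\in\Sigma$ and an outcome $q$, define
$$f^i_\alpha(\gamma,\sigma)=\frac1\alpha\log\sum_{a\in S_i}\sigma^i(a)\,e^{\alpha\gamma^i(a,\sigma^{-i})},\qquad b^i(q)=\sup_r\int\gamma^i(r(\gamma),s^{-i})\,dq,$$
where the supremum is over Borel maps $r:G\to\Sigma_i$. Put $f^i_0(\gamma,\sigma)=\gamma^i(\sigma)$. By Jensen's inequality, $f^i_\alpha$ is nondecreasing in α.

**Definition 2** *A* **device** *is a probability measure $Q$ on $G\times\Sigma$ with first marginal μ. Its outcome $q$ is obtained by drawing $(\gamma,\sigma)$ from $Q$ and then $s$ from σ. Player $i$'s* **surplus** *is*
$$v^i_\alpha(Q)=\int f^i_\alpha\,dQ-b^i(q).$$
*The* **α-Hannan set** *$H_\alpha$ consists of the outcomes of devices with $v^i_\alpha\ge0$ for all $i$.*

Thus $H_0$ is the Hannan set of the environment, where no player gains by switching to a fixed rule. The inequalities apply to the environment as a whole, so a surplus in some games can pay for a deficit in others.

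**Example 1.** Let μ be uniform on 2×2 games. Consider the outcome in which both players cooperate in every prisoner's dilemma, a fair public coin selects the equilibrium in every game with two strict equilibria, and a Nash equilibrium is played elsewhere.

Prisoner's dilemmas have probability $4/24^2=1/144$. The expected gain from defecting against a cooperator is a mean spacing of four uniform variables, which is $1/5$.

Games with two strict equilibria have probability $1/8$. There, the best fixed strategy loses $\frac12\min(X,Y)$ against the coin, where $X,Y$ are independent with $P(X>u)=P(Y>u)=(1-u)^2$. The expected loss is $1/10$.

Each player's surplus is $\frac1{80}-\frac1{720}>0$. So this outcome lies in $H_0$, and hence in every $H_\alpha$.

**Lemma 1** *Each $v^i_\alpha$ is concave and upper semicontinuous, so $H_\alpha$ is convex and compact. There is a device $Q^*$, concentrated on pure profiles, with $v^i_0(Q^*)>0$ for all $i$.*

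**Proof.** Continuous maps are dense in $L^1(\mu)$, so the supremum defining $b^i$ may be restricted to them. Hence $b^i$ is convex and lower semicontinuous. The set of devices is convex and compact, which gives the first claim.

Consider the game that pays everyone $c$ if all play 0 or all play 1, and nothing otherwise. On its $c/8$-neighborhood, which has positive measure, let $Q^*$ choose these two profiles with equal probability. There a player earns at least $7c/8$, while a fixed strategy earns at most $5c/8$. Elsewhere, draw the profile from a measurably selected Nash equilibrium. This contributes zero surplus. □

## 3 Evolution among All Rules

**Theorem 1** *Let μ be rich and $\alpha>0$.*

*(a) From every interior $\rho_0$, almost surely, the limit set of $\{p_T\}$ is a nonempty closed connected subset of $H_\alpha$.*

*(b) Let $K$ be any nonempty closed connected subset of $H_\alpha$. From a dense set of interior $\rho_0$, almost surely, both $\{\pi_t\}$ and $\{p_T\}$ have limit set $K$. In particular, an outcome is the almost sure limit of $\{\pi_t\}$ from some interior population if and only if it belongs to $H_\alpha$.*

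*(c) From a residual set of $\rho_0\in\mathcal R$, almost surely, the limit set of $\{p_T\}$ equals $H_\alpha$.*

Part (a) is proved in Section 3.1. Sections 3.2 and 3.3 prepare the proofs of (b) and (c), which are in Section 3.4.

### 3.1 Empirical Frequencies and the α-Hannan Set

**Proof of Theorem 1(a).** By convexity of the exponential, the normalizing constant in (1) is at most $\exp(\alpha f^i_\alpha(\gamma_t,x_t(\gamma_t)))$. Since $\rho^i_T(r)\le1$, every rule satisfies
$$\sum_{t<T}\gamma^i_t(r(\gamma_t),x_t^{-i}(\gamma_t))\le\sum_{t<T}f^i_\alpha(\gamma_t,x_t(\gamma_t))+\frac1\alpha\log\frac1{\rho^i_0(r)}.$$
Let $Q_T$ be the empirical distribution of the pairs $(\gamma_t,x_t(\gamma_t))$, $t<T$. Almost surely, every limit point $Q$ of $\{Q_T\}$ is a device, and every limit point of $\{p_T\}$ is the outcome of such a $Q$.

A continuous map $r$ is a uniform limit of rules. Dividing by $T$ therefore gives $\int\gamma^i(r(\gamma),\sigma^{-i})\,dQ\le\int f^i_\alpha\,dQ$ for all continuous $r$, which says that $v^i_\alpha(Q)\ge0$. Finally, $\{p_T\}$ lies in a compact space and $d(p_{T+1},p_T)\to0$, so its limit set is nonempty, closed and connected. □

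The next result describes how the attainable set depends on the intensity of selection.

**Proposition 1** *The sets $H_\alpha$ increase with α. Moreover:*

*(i) $\bigcap_{\alpha>0}H_\alpha=H_0$;*

*(ii) $H_\alpha\ne H_0$ for every $\alpha>0$;*

*(iii) as $\alpha\to\infty$, $H_\alpha$ converges in the Hausdorff metric to the set of all outcomes.*

**Proof.** Monotonicity follows from that of $f^i_\alpha$. Hoeffding's lemma gives $f^i_\alpha\le f^i_0+\alpha/8$, which implies (i).

For (ii), mix $Q^*$ with a small weight on uniformly random play, keeping all surpluses positive. Then move along the segment from this device to the one in which everybody always plays 1. At that end the surpluses are negative, because strategy 0 is strictly dominant with positive probability. Surpluses are continuous along the segment, so there is a first point $Q$, before the end, at which some $v^i_\alpha$ vanishes. Its outcome is in $H_\alpha$. This device gives positive weight to uniform play, for which $f^i_\alpha>f^i_0$ whenever $i$ has a strictly dominant strategy. Hence $v^i_0(Q)<0$. Since $v_0^i$ depends only on the outcome, that outcome is not in $H_0$.

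For (iii), take any outcome $q$ and any $\varepsilon\in(0,1)$. Form a device $Q$ by mixing each pure strategy in $q$ with weight ε on the uniform strategy. Under $Q$,
$$f^i_\alpha(\gamma,\sigma)\ge\max_a\gamma^i(a,\sigma^{-i})-\alpha^{-1}\log(\#S_i/\varepsilon),$$
so $v^i_\alpha(Q)\ge-\alpha^{-1}\log(\#S_i/\varepsilon)$. By concavity, $(1-\varepsilon)Q+\varepsilon Q^*$ has nonnegative surpluses once α exceeds a bound that does not depend on $q$. Its outcome is within $(n+1)\varepsilon$ of $q$. □

Together with Theorem 1(c), part (ii) answers the question of Hannan consistency for the unrestricted set of rules.

**Corollary 1** *For every $\alpha>0$ and a residual set of initial populations, the empirical frequencies almost surely fail to converge to the Hannan set.*

### 3.2 Hedged Types and Rare Mutants

From now on α is fixed and we write $f^i=f^i_\alpha$. It is convenient to work with idealized families of rules, and to replace them by actual rules later.

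A **type** θ of player $i$ is a rule together with a finite union of cells on which it is called **hedged**. Its growth rate is
$$\varphi_\theta(\gamma,\sigma^{-i})=\begin{cases}f^i(\gamma,\theta(\gamma),\sigma^{-i})&\text{where θ is hedged,}\\ \gamma^i(\theta(\gamma),\sigma^{-i})&\text{elsewhere.}\end{cases}$$
A rule is a type that is hedged nowhere. A **system** is a list of types for each player, repetitions allowed, with summable initial weights. The weights evolve by
$$w_{t+1}(\theta)=w_t(\theta)\exp\big(\alpha\varphi_\theta(\gamma_t,x_t^{-i}(\gamma_t))\big),$$
where $x^i_t$ is the weighted average of player $i$'s types. A system of rules is the dynamics (1) without normalization. All systems are driven by the same draws. We write $\theta\ll\theta'$ if $w_t(\theta)/w_t(\theta')\to0$.

**Lemma 2** *Suppose each player's total initial weight lies in $[\frac12,2]$. For each $t$, the weights $w_t$, the behavior $x_t$ (in the supremum norm) and the outcome $\pi_t$ are Lipschitz functions of $w_0\in\ell^1$. The constant depends on neither the list of types nor the draws.*

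**Proof.** Growth factors lie in $[1,e^\alpha]$ and are uniformly Lipschitz in $\sigma^{-i}$. Total weights at date $t$ lie in $[\frac12,2e^{\alpha t}]$, so $x_t$ is Lipschitz in $w_t$. Induct on $t$. □

Let $A$ be a finite set of types containing a type of each player. We identify a population on $A$ with its behavior $y$, and put
$$\Phi(\theta,y)=\int\varphi_\theta(\gamma,y^{-i}(\gamma))\,d\mu,\qquad U(\theta,y)=\int\gamma^i(\theta(\gamma),y^{-i}(\gamma))\,d\mu.$$
Then $\Phi\ge U$, with equality for rules. For two types of the same player, $\theta'$ **beats** θ **against** $A$ if $\Phi(\theta',y)>\Phi(\theta,y)$ for every population $y$ on $A$. By compactness, the difference is then bounded away from zero.

The next lemma extracts randomness from the digits of the game. Let Ω be finite, and let $\xi:G\to\Delta(\Omega)$ be constant on the cells of some depth. Call $h:G\to\Omega$ **ν-balanced** for ξ if
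$$\sum_{X\text{ cell of depth }\nu}\Big\|\int_X\big(\delta_{h(\gamma)}-\xi(\gamma)\big)\,d\mu\Big\|_1\le\frac1\nu.$$
Suppose $h$ is ν-balanced, and $\psi(\gamma,\omega)$ is bounded by $M$ and is $M$-Lipschitz in γ on each cell of depth ν. Freezing γ in ψ on each cell gives
$$\Big|\int\psi(\gamma,h(\gamma))\,d\mu-\int\sum_\omega\psi(\gamma,\omega)\,\xi(\gamma)(\omega)\,d\mu\Big|\le M\big(\nu^{-1}+2^{1-\nu}\big).\tag{3}$$

**Lemma 3** *For each ν, all sufficiently large depths $D_\nu$ have two properties. First, $\gamma_0,\dots,\gamma_\nu$ lie in distinct cells of depth $D_\nu$ with probability at least $1-1/\nu$. Second, if $h$ is drawn from ξ independently on each cell of depth $D_\nu$, then it is ν-balanced with probability at least $1-1/\nu$.*

**Proof.** The largest mass $m_D$ of a cell of depth $D$ tends to zero, since otherwise compactness would give an atom. The probability that two of the draws share a cell is at most $(\nu+1)^2m_D$. Each coordinate of each of the finitely many integrals in the definition of balance has mean zero and variance at most $m_D$. Apply Chebyshev's inequality. □

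To **split** a type θ with accuracy ν, apply Lemma 3 with $\Omega=S_i$ and $\xi=\theta$. Each balanced $h$ defines a rule, called a **sample** of θ, which equals $h$ where θ is hedged and equals θ elsewhere. Replace θ by its finitely many samples, and divide its initial weight among them according to the law of $h$ conditional on balance. Splitting a rule leaves it unchanged. By (3), for every fixed finite $A$,
$$U(\text{sample},y)\to U(\theta,y)\quad\text{as }\nu\to\infty,\tag{4}$$
uniformly over samples and over populations $y$ on $A$.

A **modification** of a finite system $\mathcal S$ is a sequence $\{\mathcal S^\nu\}$ of one of two kinds. Either finitely many fixed types are added, each with weight $1/\nu$, or some fixed types are split with accuracy ν. In the second case, the weight of a split type means the total weight of its samples. The types of $\mathcal S$ are called **old**. Total weights will always be as in Lemma 2.

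**Lemma 4** *For any modification and any $t$, we have $w^\nu_t(\theta)\to w_t(\theta)$ and $d(\pi^\nu_t,\pi_t)\to0$ in probability, where $w_t(\theta)=0$ for added types.*

**Proof.** For additions this follows from Lemma 2.

For splittings, suppose first that all maps $h$ are kept, with their unconditional probabilities, and that $\gamma_0,\dots,\gamma_t$ lie in distinct cells of depth $D_\nu$. Up to a date $u\le t$, the growth of a sample depends only on the values of $h$ on cells already visited. Under the date-$u$ weights, $h(\gamma_u)$ is therefore still distributed as $\theta(\gamma_u)$. So the family plays $\theta(\gamma_u)$, and its total weight grows by the factor $e^{\alpha\varphi_\theta}$. By induction on $u$, the total weights and $x_u(\gamma_u)$ are exactly those of $\mathcal S$.

Conditioning on balance changes the initial weights by $O(1/\nu)$ in $\ell^1$. Lemmas 2 and 3 now give convergence in probability of the weights and of $x^\nu_t(\gamma_t)$. Since $\gamma_t$ is independent of $x_t$ and $x_t^\nu$, it follows that $E\int\|x^\nu_t-x_t\|\,d\mu\to0$. This gives the claim about outcomes. □

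The following lemma extends this control to the infinite horizon.

**Lemma 5** *Consider a modification of $\mathcal S$. Let $A$ be a set of unsplit types, old or added, containing a type of each player. Let $V$ be an open set containing the outcomes of all populations on $A$. Suppose each $\theta\notin A$ is beaten against $A$ by an old unsplit type $\theta^\circ$.*

*Let $\mathcal E$ be an event on which, in $\mathcal S$, we have $\pi_t\in V$ for all $t\ge\tau$ and $\theta\ll\theta^\circ$ for every old $\theta\notin A$. Let $\mathcal E^\nu$ be the event that, in $\mathcal S^\nu$, we have $\pi_t\in V$ for all $t\ge\tau$, and $\theta\ll\theta'$ whenever an unsplit $\theta'$ beats θ against $A$. Then $P(\mathcal E\setminus\mathcal E^\nu)\to0$.*

**Proof.** We first bound the growth of a split type θ. Let $\bar h(\gamma)$ be the average of $\delta_{h(\gamma)}$ under the current weights of its samples. Where θ is not hedged, the family grows at rate $\varphi_\theta$. Where θ is hedged, concavity of the logarithm bounds its rate against $y$ by
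$$f^i(\gamma,\bar h,y^{-i})\le f^i(\gamma,\theta,y^{-i})+\sum_a\big(\bar h(a)-\theta(a)\big)\frac{e^{\alpha\gamma^i(a,y^{-i})}}{\alpha\sum_{a'}\theta(a')e^{\alpha\gamma^i(a',y^{-i})}},$$
with all maps evaluated at γ. By (3), the family's expected growth rate against a population $y$ on $A$ is at most $\Phi(\theta,y)+o(1)$, uniformly in $y$ and in the weights of the samples.

Say that the state is *near* $A$ if $w_t(\theta)/w_t(\theta^\circ)\le\zeta$ for all $\theta\notin A$. Behavior is then uniformly within $O(\zeta)$ of a population on $A$. So there are $\zeta,g>0$ such that, for all large ν, two things hold near $A$. The outcome lies in $V$. And whenever an unsplit $\theta'$ beats θ against $A$, the process
$$Z_t=\log\big(w^\nu_t(\theta)/w^\nu_t(\theta')\big)$$
has conditional expected increment at most $-g$. Its increments are bounded by α in absolute value. Hence for some $\lambda>0$, independent of ν, the process $e^{\lambda Z_t}$ is a supermartingale for as long as the state remains near $A$.

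Fix $\delta\in(0,\zeta)$. Choose $T\ge\tau$ so that on $\mathcal E$, outside an event of probability δ, all the ratios $w_T(\theta)/w_T(\theta^\circ)$ are below δ. By Lemma 4, for large ν and outside a further event of probability δ, the same holds in $\mathcal S^\nu$, added types included, and $\pi^\nu_t\in V$ for $\tau\le t\le T$.

By the maximal inequality, the probability that the state ceases to be near $A$ after $T$ is then at most $N(\delta/\zeta)^\lambda$. Here $N$ is the number of old and added types, which does not depend on ν. If the state stays near $A$, the martingale strong law gives $Z_t\to-\infty$ for each of the pairs above. Thus
$$\limsup_\nu P(\mathcal E\setminus\mathcal E^\nu)\le2\delta+N(\delta/\zeta)^\lambda.$$
Let $\delta\to0$. □

### 3.3 A Ladder of Mutants

We now construct mutants that lead from an arbitrary finite list $F$ of types to a prescribed outcome. The dynamics on $F$ may be of any kind, so we give every $\theta\in F$ its own line of descendants $\theta_0,\dots,\theta_L$, and put $\theta_{-1}=\theta$. The index is called the **level**.

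Players climb the levels in **steps**. In the first step, all players move from level $-1$ to level 0. Then, for $\ell=1,\dots,L$, players $1,\dots,n$ move from $\ell-1$ to $\ell$, one per step and in this order. The **height** of a step is the level moved to. A level is **active** for a player in a step if he holds it just before or just after that step.

For a given step, let $A$ be the set of all $\theta_k$ with $k$ active for the player concerned. For $C\subset F$, let $A^C$ be the set of those with $\theta\in C$.

**Lemma 6** *Let $q\in H_\alpha$ and $\varepsilon\in(0,1)$, and fix a rule $r_i^*$ for each player. Let $C\subset F$ contain a type of each player, and suppose each $\theta\in F\setminus C$ is beaten against $C$ by some $\chi(\theta)\in C$. Then there are descendants as above, and a division of the steps into early ones followed by at least one late one, with these properties.*

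*(i) In every step, if $\theta_k\in A$ and $k\ge0$, then $\theta_k$ beats $\theta_{k-1}$ against $A$. Moreover, $\Phi(\theta_k,y)>U(\theta_j,y)$ for all $-1\le j<k$ and all populations $y$ on $A$.*

*(ii) In an early step, $\chi(\theta)_k$ beats $\theta_j$ against $A^C$ whenever $\theta\notin C$ and $j,k$ are active for its player. The outcome of each population on $A^C$ is within ε of a convex combination of $q$ and the outcome of a population on $C$.*

*(iii) In a late step, each type of player $i$ in $A$ beats $r_i^*$ against $A$. The outcome of each population on $A$ is within ε of $q$.*

**Proof.** We first allow types to observe a public signal ω that takes finitely many values and is independent of γ. At the end we replace ω by digits of γ.

*The target.* Mix a device for $q$ with a small weight on $Q^*$, obtaining a device $Q$ with positive surpluses. Take a fine partition into cells, and a fine rational grid in Σ that contains the pure profiles. For each cell, let the signal draw a profile from the conditional law of $Q$ on that cell, rounded to the grid (on null cells the choice is arbitrary). Let σ be the profile drawn for the cell containing γ.

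As the meshes shrink, the law of $(\gamma,\sigma)$ converges to $Q$. A best reply to $\sigma^{-i}$ can be taken constant on cells at a vanishing cost. A map that is constant on cells earns nearly the same against σ as against $Q$. So we can arrange that the outcome of σ is within $\varepsilon/2$ of $q$ and that, for some $v\in(0,\varepsilon)$,
$$E\big[f^i(\gamma,\sigma)-\gamma^i(r(\gamma),\sigma^{-i})\big]\ge v\quad\text{for all $i$ and all Borel }r.\tag{5}$$
Put $\zeta=v/10$. Let $g\in(0,1]$ be a lower bound for the margins by which $\chi(\theta)$ beats θ.

*Four small sets of games.* Let $B=[0,2^{-D})^{\kappa n}$. Take $D$ so large that $2^{-D}\le c$, that $\mu(B)<\zeta g/4$, and that each type in $F$, including its hedging status, is constant on $B$. Put $z=2^{-D-1}$. Let $N_0,N_1,M,M'$ be the cells of depth $D+7$ that contain the following games:

- $N_a$, for $a=0,1$: each player $i$ receives $z\mathbf 1\{s_i=a\}$.
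- $M$: each player $i\ge2$ receives $z\mathbf 1\{s_i=s_{i-1}\}$, and player 1 receives 0.
- $M'$: player 1 receives $z\mathbf 1\{s_1=s_n\}$, and the others receive 0.

These are disjoint subsets of $B$ with positive measure. In each of them, payoffs exceed the displayed ones by an amount in $[0,z/64)$.

On $N_a$, strategy $a$ earns at least $z/2$ more than any other. Each $\theta\in F$ is constant on $B$, so there it gives probability at most $\frac12$ to one of the strategies 0 and 1. Changing θ to play 0 on $N_0$ and 1 on $N_1$ therefore raises both Φ and $U$ by at least
$$\delta=\min_a\mu(N_a)\cdot\frac1\alpha\log\frac2{1+e^{-\alpha z/2}}>0,$$
whatever the opponents do. Choose λ and then $L$ with
$$0<\lambda\le\min\{\delta/4,\mu(M),\mu(M')\},\qquad 1/L<\min\{\zeta g/4,\ \lambda z/16\}.$$

*The descendants.* Give the signal three further independent components:

- an index $J$, uniform on $\{1,\dots,L\}$;
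- a stationary Markov chain of fair bits $\beta_0,\dots,\beta_{L+1}$ with switching probability $\frac14$, so that $P(\beta_j=\beta_m)=\frac12+2^{-|m-j|-1}$;
- two coins with success probabilities $\lambda/\mu(M)$ and $\lambda/\mu(M')$.

The two *clock events* are that $\gamma\in M$ and the first coin succeeds, and that $\gamma\in M'$ and the second coin succeeds. Each has probability λ. For $0\le k\le L$, the type $\theta_k$ is defined as follows.

1. On $N_a$ it plays $a$.
2. On the clock events it plays $\beta_k$, except that player $n$'s types play $\beta_{k+1}$ on the second one.
3. If $\gamma\notin B$ and $J\le k$, it plays $\sigma^i$ and is hedged.
4. In all other cases it agrees with θ, including in hedging status.

*Proof of (i).* The type $\theta_0$ differs from θ only through items 1 and 2. It gains at least $\delta-2\lambda>0$ in both Φ and $U$, against any behavior. This settles $k=0$, and reduces the case $j=-1$ to the case $j=0$.

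Now let $0\le j<k$, with $k$ active for player $i$. On one of the clock events, $i$ is paid for matching a bit $\beta_m$. For $i\ge2$, the index $m$ is the level of player $i-1$. For $i=1$, it is the level of player $n$ plus one. The order of moves implies that $m\in\{k,k+1\}$ for all active levels. Hence
$$P(\beta_k=\beta_m)-P(\beta_j=\beta_m)\ge\tfrac18.$$
On the two clock events together, $\theta_k$ thus gains at least $\lambda z/8-2\lambda z/64>\lambda z/16$ over $\theta_j$.

Apart from this, the two types differ only when $\gamma\notin B$ and $j<J\le k$. The slice $J=k$ costs at most $1/L<\lambda z/16$. This shows that $\theta_k$ beats $\theta_{k-1}$.

On the slices $j<J<k$, outside $B$, all opponents play σ, because their levels are at least $k-1$. There $\theta_k$ grows at rate $f^i(\gamma,\sigma)$, while $\theta_j$ has payoff $\gamma^i(\theta(\gamma),\sigma^{-i})$. By (5) and $\mu(B)<v$, each such slice contributes positively to $\Phi(\theta_k,y)-U(\theta_j,y)$. Where the two types agree, growth is at least payoff. This proves (i).

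*Proof of (ii).* Call a step of height ℓ early if $\ell\le(1-\zeta)L$, and late otherwise. Consider an early step and a population on $A^C$.

If $\gamma\notin B$ and $J<\ell$, the types $\chi(\theta)_k$ and $\theta_j$ agree. If $\gamma\notin B$ and $J>\ell$, every active type acts as its ancestor in $F$, so the opponents act as a population on $C$. The remaining cases have probability at most $\mu(B)+1/L$. The advantage of $\chi(\theta)_k$ is therefore at least
$$\zeta\big(g-\mu(B)\big)-\mu(B)-1/L>0.$$
Outside the same exceptional event, play follows σ when $J\le\ell$ and follows a population on $C$ when $J>\ell$. Since $\mu(B)+1/L<\varepsilon/2$, the claim about outcomes follows.

*Proof of (iii).* In a late step, the event $\{\gamma\in B\text{ or }J\ge\ell\}$ has probability less than $2\zeta$. Outside it, all active types play σ and are hedged. By (5), their advantage over $r_i^*$ is at least $v-4\zeta>0$. The outcome is within $2\zeta+\varepsilon/2<\varepsilon$ of $q$.

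*Removing the signal.* Use Lemma 3 to choose a map $h$, constant on the cells of some depth, that is ν-balanced for the law of ω. Substituting $\omega=h(\gamma)$ turns each $\theta_k$ into a type.

We have proved finitely many strict inequalities, each over a compact set of populations. Their integrands, including those that define $d$, are uniformly bounded and uniformly Lipschitz in γ on sufficiently small cells. By (3), all the inequalities survive the substitution when ν is large. □

### 3.4 Attainable and Generic Limit Sets

**Proof of Theorem 1(b).** Since $K$ is compact and connected, any two of its points are joined by chains with arbitrarily short links. So there is a sequence $q_1,q_2,\dots$ in $K$ with limit set $K$ and $d(q_m,q_{m+1})\to0$. Let $V_m$ be the open ball about $q_m$ of radius $2^{1-m}+d(q_m,q_{m+1})$.

Fix a finitely supported $\rho\in\mathcal R$ and $\eta\in(0,1)$. It suffices to find a suitable interior population within $2\eta$ of ρ.

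We construct finite systems $\mathcal S_m$, sets $C_m$ of their types, and dates $\tau_m\ge m\tau_{m-1}$, such that for $m\ge1$:

- **(A)** The types outside $C_m$ are rules, and they include the first $m$ rules in an enumeration of each $R_i$. Each such θ is beaten against $C_m$ by some $\chi_m(\theta)\in C_m$.
- **(B)** Every population on $C_m$ has an outcome within $2^{-m}$ of $q_m$.
- **(C)** In $\mathcal S_m$, with probability greater than $1-2^{-m}$, we have $\theta\ll\chi_m(\theta)$ for all $\theta\notin C_m$, and $\pi_t\in V_m$ for all $t\ge\tau_m$.
- **(D)** In $\mathcal S_{m+1}$, with probability greater than $1-2^{-m}$, we have $\pi_t\in V_m$ for all $t\ge\tau_m$.

To begin, let $\mathcal S_0=\rho$, let $C_0$ contain all its types, let $V_0$ be the whole space, and put $\tau_0=1$.

*The passage from $\mathcal S_m$ to $\mathcal S_{m+1}$.* Apply Lemma 6 to the list $F$ of $\mathcal S_m$. Take $C=C_m$, $\chi=\chi_m$, $q=q_{m+1}$ and $\varepsilon=2^{-m-1}$, and let $r_i^*$ be the $(m+1)$-st rule of $R_i$. Put $\chi(\theta)=\theta$ for $\theta\in C$. By (B), all outcomes described in parts (ii) and (iii) of that lemma lie in $V_m$.

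For each step we perform two modifications, choosing ν large in each before going on. First we add the movers' types at their new level, which becomes their *current* level. Then we split their types at the previous level. By (4) and Lemma 6(i), we can split so finely that each sample of $\theta_j$ is beaten by $\theta_k$ against $A$ in every step in which a level $k>j$ is active for its player.

We follow two events through these modifications. In describing them, $k$ is the current level of the player concerned, and the *line* of $\theta\in F$ consists of the types $\theta_j$ and their samples.

- $\mathcal E$ is the event that $\theta'\ll\theta_k$ for every $\theta\in F$ and every other type $\theta'$ of the system in the line of θ.
- $\mathcal G$ is the event that $\mathcal E$ holds and $\pi_t\in V_m$ for all $t\ge\tau_m$. Until the first late step, $\mathcal G$ also requires $\theta_k\ll\chi(\theta)_k$ for all $\theta\notin C$.

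Initially $k=-1$, so $\mathcal E$ is the sure event and $\mathcal G$ is the event in (C). For $m=0$, $\mathcal G$ is also sure. We claim that each modification lowers the two probabilities by arbitrarily little.

Consider an addition. The types outside $A$ are samples. Assign to a sample in the line of θ the type $\theta_k$, where $k$ is the level current before the addition. Lemma 5, with $V$ the whole space, applies to $\mathcal E$. By Lemma 6(i) and the choice of samples, its conclusion implies $\mathcal E$ for the new levels. In a late step, the same argument with $V=V_m$ preserves $\mathcal G$.

In an early step, we preserve $\mathcal G$ by applying Lemma 5 to $A^C$ and $V_m$. Assign $\chi(\theta)_k$ to each type outside $A^C$ in the line of θ. It beats that type against $A^C$, by Lemma 6(ii), the choice of samples, and transitivity. On $\mathcal G$ the required ratios for old types tend to zero, again by transitivity. The conclusion of Lemma 5 then implies every requirement of $\mathcal G$ at the new levels.

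For a splitting, restrict $A$ and $A^C$ to the current levels and argue in the same way. The only new point concerns the split types $\theta_{k-1}$. They are beaten by $\theta_k$, and in an early step also by $\chi(\theta)_k$ against $A^C$. If a split type satisfies $\theta_{k-1}\ll\theta_k$, so does each of its samples. This proves the claim.

After the last step, let $C_{m+1}$ consist of the types $\theta_L$, and let $\chi_{m+1}$ send the line of θ to $\theta_L$. As a final modification, add the rules $r_i^*$ and assign to each any type of the same player in $C_{m+1}$. Lemma 5 applies once more, by Lemma 6(iii).

Now (A) and (B) hold for $m+1$. There were finitely many modifications, so we can arrange that $P(\mathcal G)>1-2^{-m}$, which is (D). We can also arrange that, with probability greater than $1-2^{-m-1}$, $\theta\ll\chi_{m+1}(\theta)$ for all $\theta\notin C_{m+1}$. On this event the population concentrates on $C_{m+1}$, so $\pi_t\in V_{m+1}$ eventually. A large $\tau_{m+1}$ gives (C) for $m+1$.

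Because $\mathcal E$ starts afresh at each stage with probability one, a failure at one stage does not carry over to the later ones.

*Passing to the limit.* Number all modifications consecutively by $u=1,2,\dots$. We impose two further requirements on the $u$-th. It adds total weight less than $\eta2^{-u}$. And, with probability at least $1-2^{-u}$, it changes $\pi_t$ by less than $2^{-u}$ for all $t$ up to the last date $\tau_m$ already chosen. Lemma 4 allows this.

The initial weight of a rule is never reduced, and the total weight of $C_m$ tends to zero. So the systems $\mathcal S_m$ converge in $\ell^1$ to a system consisting only of rules. By (A), every rule has positive weight in it. Its normalization $\rho_0$ is interior and within $2\eta$ of ρ. By Lemma 2, its outcome at each date is the limit of the outcomes of $\mathcal S_m$ at that date.

All modifications made after $\mathcal S_{m+1}$ is complete have index $u>m+1$. By (D), the dynamics from $\rho_0$ therefore satisfies
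$$\max_{\tau_m\le t\le\tau_{m+1}}d(\pi_t,q_m)\le3\cdot2^{-m}+d(q_m,q_{m+1})$$
with probability at least $1-2^{1-m}$. By the Borel–Cantelli lemma, almost surely this holds for all large $m$. So $\{\pi_t\}$ has limit set $K$.

Finally, let $\tau_m\le T\le\tau_{m+1}$. The dates before $\tau_{m-1}$ form a fraction at most $1/m$ of those before $T$. At the remaining dates, $\pi_t$ is within $o(1)$ of $q_m$. By (2), $d(p_T,q_m)\to0$ uniformly over such $T$, so $\{p_T\}$ has limit set $K$ as well. □

**Proof of Theorem 1(c).** For $q\in H_\alpha$ and $k\ge1$, let $\mathcal E_{q,k}$ be the event that $d(p_T,q)<1/k$ for some $T\ge k$. By Lemma 2 and Fatou's lemma, its probability is lower semicontinuous in $\rho_0$. The set of $\rho_0$ with $P(\mathcal E_{q,k})>1-1/k$ is therefore open, and it is dense by part (b).

Intersect these sets over all $k$ and over a countable dense set of $q\in H_\alpha$. Intersect also with the set of interior populations, which is a dense $G_\delta$. The result is residual. The events $\mathcal E_{q,k}$ decrease in $k$, so on this residual set they all have probability one. Almost surely the limit set of $\{p_T\}$ then contains a dense subset of $H_\alpha$. It is closed, and by part (a) it is contained in $H_\alpha$. □

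Theorem 1 is consistent with the extinction of dominated rules. In Example 1, each particular rule that cooperates does die out. Cooperation persists because the rules that replace it cooperate too.

### 3.5 Smaller and Larger Sets of Rules

For outcomes in the Hannan set, finitely many mutants suffice for an approximate result.

**Corollary 2** *Let $q\in H_0$ and $\varepsilon>0$, and let ρ be a population on a finite list of rules. There is a population on a larger finite list, within ε of ρ, from which with probability at least $1-\varepsilon$ the outcome $\pi_t$ eventually stays within ε of $q$.*

**Proof.** Both $Q^*$ and a device for $q$ can be taken on pure profiles, so σ in Lemma 6 can be taken pure. Hedging a pure strategy has no effect. With $K=\{q\}$, each $\mathcal S_m$ is therefore a finite system of rules. Use (C) for a large $m$. □

Maps that require exact comparisons of real numbers, such as the exact risk dominant equilibrium, are not rules in our sense. Admitting them does not change which outcomes can be attained with high probability.

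**Proposition 2** *Enlarge each $R_i$ by any countable set of Borel maps $G\to\Sigma_i$. Then Theorem 1(a) still holds. For every nonempty closed connected $K\subset H_\alpha$ and every $\varepsilon>0$, there is a population with full support on the enlarged sets from which, with probability at least $1-\varepsilon$, both $\{\pi_t\}$ and $\{p_T\}$ have limit set $K$.*

**Proof.** The proof of (a) is unchanged. In the construction for (b), add the $m$-th extra map of each player together with the $m$-th rule. Extra maps are never included in $F$, so they have no descendants and never belong to a set $A$. The proofs of Lemmas 2, 4 and 5 are unaffected by their presence.

Suppose an extra map $r$ is beaten by $\theta\in C_m$ against $C_m$. In Lemma 6, take $g$ below this margin as well. In an early step, $\theta_k$ beats $r$ against $A^C$ for each active $k$, by the estimate in the proof of (ii). The only change is that the slices $J<\ell$ contribute a nonnegative amount, by (5), instead of zero. In a late step, the proof of (iii) applies to any Borel map, including a newly added one. These finitely many inequalities survive the removal of the signal, because Borel maps can be approximated by rules in $L^1(\mu)$.

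Lemma 5 therefore preserves $\mathcal G$ with the further requirements $r\ll\theta_k$. We no longer follow $\mathcal E$ separately. Instead we carry $\mathcal G$ from each stage to the next, intersecting it with the event that $\pi_t\in V_{m+1}$ for all $t\ge\tau_{m+1}$.

The first event $\mathcal G$ is sure. Each modification and each choice of a date removes from it a set of arbitrarily small probability. Choose these probabilities to sum to less than ε. On the intersection of all the successive events $\mathcal G$, the passage to the limit proceeds as before. □

## 4 Conclusion

When all algorithms compete, log-monotonic selection enforces the inequalities that define $H_\alpha$ and nothing further. Any sharper prediction, whether Nash play, risk dominance or merely the avoidance of dominated strategies, must use information about the initial population. That information has to concern its very rare rules, since every point of $H_\alpha$ can be reached after a perturbation of arbitrarily small mass.

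The results have limits. Genericity is meant in the sense of Baire, and the construction uses extremely small weights and long waiting times. We do not determine what happens from a particular natural population, such as one that weights algorithms by their length. Nor do we treat state-dependent selection intensities, or decide Hannan consistency for a given finite list of rules. The next question is which restrictions on the way new rules arise from old ones are enough to make selection produce equilibrium play.
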